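\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\mathsf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Word2vec beyond the spectral regime:\\ critical dimension and bending energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near the origin, the word2vec functional is approximately a spectral method. Jaffe \textit{et al.} (2020) asked whether the remaining nonlinearity is useful, and why. We answer this for Gaussian kernels on a closed $m$-dimensional manifold, with the embedding dimension $d$ fixed and the bandwidth $h$ tending to zero. First, we find the dimension in which word2vec becomes lossless. It is $m+1$ with separate word and context vectors. For the symmetric functional it is $m+2$, unless the manifold is a round sphere. By contrast, for every $d$ there is a surface that the spectral method collapses to a curve. Second, we identify the embedding that the symmetric functional selects when $d\ge d_0(m)$. For $m\le 3$ the loss divided by $h^4$ $\Gamma$-converges to an explicit quartic bending energy of isometric immersions. For every $m$, limits of maximizers have no more energy than any smooth competitor.
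\end{abstract}

\section{Introduction}

Word2vec \cite{mikolov} represents each of $n$ elements by a word vector $w_i\in\R^d$ and a context vector $v_i\in\R^d$. The input is a row-stochastic matrix $P$, whose entry $P_{ij}$ is the probability of seeing $j$ in the context of $i$. With the full softmax and a uniform prior, one maximizes
\begin{equation}\label{eq:L}
L(W,V)=\Tr(W^TPV)-\sum_{i=1}^n\log\Big(\sum_{j=1}^n\exp\ip{w_i}{v_j}\Big),
\end{equation}
where $W$ and $V$ have rows $w_i$ and $v_i$. The symmetric functional is $L(W)=L(W,W)$.

Jaffe, Kluger, Lindenbaum, Patsenker, Peterfreund and Steinerberger \cite{jaffe} expanded $L(W)$ at the origin and arrived at
\begin{equation}\label{eq:L2}
L_2(W)=\Tr\Big(W^T\big(P-\tfrac1n\mathbf 1\big)W\Big)-\frac{\|W^TW\|_F^2}{2n}-n\log n,
\end{equation}
where $\mathbf 1$ is the all-ones matrix. Maximizing $L_2$ is an eigenvector problem. They compared the two functionals on Gaussian kernel matrices of point clouds, and suggested that word2vec could be given guarantees like those of spectral methods on manifolds. They left open whether the difference between $L$ and $L_2$ helps the embedding, and by what mechanism.

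We study $L$ itself in the limit used for those guarantees: many points on a manifold and a small bandwidth $h$. The optimal vectors then spread over distances of order $1/h$, and the expansion no longer applies. The softmax forbids compression of the manifold, so at leading order it rewards preserving lengths. This can be done in surprisingly few dimensions, and Theorem~\ref{thm:dim} says exactly how few. It can also be done in a great many ways, so the leading order does not determine the embedding. The choice is made at order $h^4$ by a bending energy, which Theorem~\ref{thm:bend} identifies.

\section{Motivation and Related works}

Eigenvectors of kernel matrices converge to eigenfunctions of a Laplace operator \cite{belkin,coifman}. Sufficiently many eigenfunctions give a nearly isometric embedding \cite{bbg}, but the number needed depends on the geometry and not only on the dimension \cite{portegies}. Word2vec has been related to matrix factorization when $d$ is large \cite{levy}, and after a polynomial approximation of the loss \cite{jaffe,karkada}.

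The closest work is that of Hashimoto, Alvarez-Melis and Jaakkola \cite{hashimoto}. They show that for a Gaussian walk on points of $\R^D$, the points themselves give a global optimum of word2vec in dimension $D+1$. They also relate co-occurrences on a manifold to its geodesic distance. Zimmermann \textit{et al.} \cite{zimmermann} prove recovery of a latent sphere by the related InfoNCE loss. In both recovery results the model can match the data exactly. For a general curved manifold and a dimension independent of $D$ it cannot, and one has to understand the best inexact fit. Chen \textit{et al.} \cite{chen} explain the local isometry of contrastive encoders by a localized objective of the form trace minus log-determinant, which reappears in \eqref{eq:Phi} below. Calder \textit{et al.} \cite{calder} compute leading-order limits of the SNE and t-SNE energies on smooth maps. We are not aware of published work giving the critical dimension or the energy at order $h^4$.

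Our derivation of the bending energy follows the plan that Friesecke, James and M\"uller \cite{fjm} used for thin plates. The constructions draw on the spirals of Nash \cite{nash1,nash2}, the perturbation method of G\"unther \cite{gunther}, and the quadratic estimate for mollified isometries in \cite{cds}. Gromov \cite{gromov} studied immersions with a prescribed quartic curvature form. Density of smooth isometric immersions in Sobolev classes is known for flat domains in $\R^3$ \cite{pakzad,hornung}. We need it, and prove it, for arbitrary closed manifolds in high codimension.

\section{Results}

In \S3.1 we determine the critical dimension. In \S3.2 we describe the limit of the maximizers, and \S3.3 contains the approximation theorem on which that description rests. Proofs are in \S4 and examples in \S5.

Throughout, $M\subset\R^D$ is a smooth closed connected manifold of dimension $m\ge1$, with metric $g$ and geodesic distance $d_M$. The probability measure $\mu$ on $M$ has a continuous positive density $\rho$. We let $n\to\infty$ and $h=h_n\to0$, and assume that the points $x_1,\dots,x_n\in M$ are equidistributed at scale $h$:
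\begin{itemize}
\item[(A)] $M$ has a partition into sets $M_1,\dots,M_n$ such that, uniformly in $i$, $\mu(M_i)=(1+o(1))/n$ and $M_i$ lies within distance $o(h)$ of $x_i$.
\end{itemize}
Independent samples from $\mu$ satisfy (A) almost surely if $nh^m/\log n\to\infty$. To see this, cut $M$ into cells of diameter $o(h)$ and measure $\gg(\log n)/n$, apply Chernoff's bound, and share each cell equally among its points. We set
$$K_{ij}=\exp\Big(-\frac{\dd(x_i,x_j)^2}{2h^2}\Big),\qquad P_{ij}=K_{ij}\Big/\sum_lK_{il},$$
where $\dd$ is either the Euclidean distance, as in \cite{jaffe}, or $d_M$. Let $Q_{ij}=e^{\ip{w_i}{v_j}}/\sum_le^{\ip{w_i}{v_l}}$. Then
$$L=\sum_{i,j}P_{ij}\log P_{ij}-n\D,\qquad \D=\frac1n\sum_i\KL(P_{i\cdot}\,\|\,Q_{i\cdot})\ge0 .$$
Maximizing $L$ is therefore the same as minimizing the \emph{loss} $\D$. We work with near-maximizers, so the supremum need not be attained.

\subsection{The critical dimension}

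We call a functional \emph{lossless} in dimension $d$ if $\inf\D\to0$.

\begin{theorem}[Critical Dimension]\label{thm:dim}
\leavevmode
\begin{enumerate}
\item[(a)] $L(W,V)$ is lossless if and only if $d\ge m+1$.
\item[(b)] $L(W)$ is lossless if and only if either $d\ge m+2$, or $d=m+1$ and $M$ is isometric to a round sphere.
\item[(c)] Whenever $\D\to0$, there are sets $I$ of $n-o(n)$ indices with
$$\sum_{i,j\in I}\Big|e^{-\ip{w_i-w_j}{v_i-v_j}/2}-K_{ij}\Big|=o\Big(\sum_{i,j}K_{ij}\Big).$$
\end{enumerate}
In the cases that are not lossless, $\liminf_n\inf\D>0$.
\end{theorem}

For $W=V$, part (c) says that the points $hw_i$ have asymptotically the same kernel matrix as the data. Up to a vanishing fraction, neighbors keep their distances and no false neighbors appear. For $d\ge m+2$ this applies to every $W$ with $L(W)\ge\sup L-o(n)$, whatever the curvature, density and ambient dimension. It applies even if $M$ has no topological embedding in $\R^d$. No such statement holds for $L_2$ in any dimension (see \S5.1).

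The mechanism can be seen on a fixed map. If the symmetric model is evaluated on a smooth embedding of $M$ in a sphere, scaled by $1/h$, the loss tends to the $\mu$-average of
\begin{equation}\label{eq:Phi}
\sum_{a=1}^m\Big(\frac{s_a^2-1}{2}-\log s_a\Big),
\end{equation}
where the $s_a$ are the singular values of the differential. The first term is the Dirichlet energy, which also drives spectral methods. The logarithm comes from the softmax and prevents any direction from collapsing.

\subsection{Maximizers bend as little as possible}

Let $\I^p$ be the set of maps $f\in W^{2,p}(M;\R^d)$ whose differential is a linear isometry almost everywhere and whose image lies in a hyperplane or in a sphere of any radius. For $f\in W^{2,2}$ define the quartic form
$$q_f(\xi)=|\nabla^2f(\xi,\xi)|^2,\qquad \xi\in T_xM .$$
For isometric $f$ and a unit vector $\xi$, this is the squared curvature of the image of the geodesic with direction $\xi$. We identify quartic forms with symmetric $4$-tensors and use the Euclidean tensor norm. Let $\iota:M\to\R^D$ be the inclusion. Put $q_0=q_\iota$ for the Euclidean kernel and $q_0=0$ for the geodesic kernel. Let $\mathcal C_x$ be the closed convex cone of sums of fourth powers of linear forms on $T_xM$. The \emph{bending energy} is
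\begin{equation}\label{eq:B}
\B(f)=\frac1{48}\int_M\dist\big(q_0-q_f,\ \mathcal C_x\big)^2\,d\mu(x).
\end{equation}
We write $W_n\to f$ if $\frac1n\sum_i|hw_i-c_n-f(x_i)|^2\to0$ for some vectors $c_n\in\R^d$.

\begin{theorem}[Bending Energy]\label{thm:bend}
There is a number $d_0(m)$, depending only on $m$, such that the following holds for the symmetric functional in every fixed dimension $d\ge d_0(m)$.
\begin{enumerate}
\item[(a)] If $\D(W_n)=O(h^4)$, then a subsequence converges to some $f\in\I^4$. Along any such subsequence, $\liminf h^{-4}\D(W_n)\ge\B(f)$.
\item[(b)] If $f\in\I^p$ with $p\ge4$ and $p>m$, then there are $W_n\to f$ with $h^{-4}\D(W_n)\to\B(f)$.
\end{enumerate}
In particular, let $m\le3$. Then
$$\sup_W L(W)=\sum_{i,j}P_{ij}\log P_{ij}-nh^4\Big(\min_{\I^4}\B+o(1)\Big).$$
Every sequence with $L(W_n)\ge\sup L-o(nh^4)$ has a convergent subsequence, and the limits of such sequences are exactly the minimizers of $\B$ on $\I^4$.
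\end{theorem}

For $m\ge4$, such sequences still have limits in $\I^4$. The energy of a limit is at most that of any map covered by (b), and hence of any smooth isometric immersion in $\R^{d-1}$.

Since $q_f$ has nonnegative inner product with every element of $\mathcal C_x$, the geodesic kernel gives simply $\B(f)=\frac1{48}\int|q_f|^2d\mu$. Word2vec then looks for the least curved isometric copy of $M$. The Euclidean kernel compares the curvature of $f$ with that of the data. For a curve, $\B(f)=\frac1{48}\int(\kappa_f^2-\kappa_\iota^2)_+^2\,d\mu$, where $\kappa$ denotes curvature. The cone appears because missing curvature can be supplied by fine wrinkles that vanish in the limit, while excess curvature cannot be hidden.

\subsection{Rough isometric immersions can be smoothed}

A map in $\I^4$ may be rough and may overlap itself, and an overlap can cost much more than $h^4$. The following theorem, which does not involve word2vec, removes both difficulties. We call a map $u$ into a hyperplane \emph{free} if its first and second partial derivatives are linearly independent at every point. For a map into a sphere, which we center at the origin, we add $u$ itself to this list of vectors.

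\begin{theorem}[Density]\label{thm:dense}
Let $d\ge d_0(m)$, $\max(m,2)<p<\infty$ and $2\le k<\infty$. Free $C^k$ embeddings belonging to $\I^p$ are dense in $\I^p$ for the $W^{2,p}$ norm.
\end{theorem}

\subsection{Outlook}

For manifold data, the answer to the question of \cite{jaffe} has three parts.
\begin{enumerate}
\item The nonlinearity is beneficial. It preserves the local geometry in $m+2$ dimensions, which the spectral method cannot guarantee in any number of dimensions depending only on $m$.
\item The mechanism is the resistance of the softmax to compression, expressed by \eqref{eq:Phi} and by the packing inequality \eqref{eq:pack}.
\item The continuum problem that replaces the Laplace eigenproblem is the minimization of $\B$.
\end{enumerate}
Our results concern global optimization, the full softmax and Gaussian kernels. We do not treat gradient descent or negative sampling, and we have not optimized $d_0(m)$. For $m\ge4$ we do not know whether Theorem~\ref{thm:bend}(b) extends to all of $\I^4$. The order of the loss in dimension $m+2$ is also open.

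\section{Proofs}

\subsection{Local estimates}

Put $N=nh^m$. The constants in $\lesssim$ do not depend on $n$, on the embedding, or on the point of $M$. Assumption (A) turns sums into integrals as follows. Suppose that $|\psi_n(x,x')|\lesssim(1+|x-x'|/h)^{-m-1}$ and that $\psi_n(x,\exp_xh\xi)$ converges locally uniformly on $TM$ to a continuous function $\psi(x,\xi)$. Then, uniformly in $x$,
\begin{equation}\label{eq:lln}
\frac1N\sum_j\psi_n(x,x_j)\to\rho(x)\int_{T_xM}\psi(x,\xi)\,d\xi .
\end{equation}
Indeed, on bounded sets of $\xi$ this is a Riemann sum. The tail is controlled because a ball of radius $th$, $t\ge1$, contains $\lesssim Nt^m$ points. In particular,
\begin{equation}\label{eq:Pii}
P_{ii}=\frac{1+o(1)}{(2\pi)^{m/2}\rho(x_i)N}.
\end{equation}

Let $U_{ij}=\log(Q_{ij}/P_{ij})$ and $\Lambda(t)=e^t-1-t\ge0$, so that $\D=\frac1n\sum P_{ij}\Lambda(U_{ij})$. Fix $r\ge1$. For $x\in M$ let $\mathcal N_x=\{i:d_M(x,x_i)\le rh\}$ and $\xi_i=h^{-1}\exp_x^{-1}x_i$. We write $\E_x$ and $\mathbb P_x$ for averages over independent uniform indices in $\mathcal N_x$. We have $|\mathcal N_x|\asymp N$ and $P_{ij}\asymp1/N$ for $i,j\in\mathcal N_x$. Hence $\int_M\E_xa_i\asymp\frac1n\sum a_i$ for nonnegative $a_i$, and
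$$\delta(x):=\E_x\Lambda(U_{ij})\qquad\text{satisfies}\qquad\int_M\delta\lesssim\D .$$
For $i,j\in\mathcal N_x$ and suitable numbers $c_i$,
\begin{equation}\label{eq:U}
U_{ij}=\ip{w_i}{v_j}+\tfrac12|\xi_i-\xi_j|^2+c_i+O(h^2).
\end{equation}

\begin{lemma}\label{lem:diag}
If $\D\to0$, then $Q_{ii}=(1+o(1))P_{ii}$ uniformly on a set of $n-o(n)$ indices.
\end{lemma}

\begin{proof}
By \eqref{eq:U}, on $\mathcal N_x\times\mathcal N_x$ the matrix $U$ is entrywise within $O(h^2)$ of a matrix of rank at most $k=d+m+2$. Fix $\eta>0$ and let $J=\{i\in\mathcal N_x:|U_{ii}|>\eta\}$. In any list of $k+1$ elements of $J$, two positions hold indices $i,j$ with $|U_{ij}|>\eta/(2k)$. This is clear if an index repeats. Otherwise its failure would give a strictly diagonally dominant minor of size $k+1$. So at least a fraction $1/(k(k+1))$ of the pairs in $J\times J$ have this property, and $\mathbb P_x(J)^2\le C_\eta\delta(x)$. Integrate over $x$ and let $\eta\to0$ slowly.
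\end{proof}

In the rest of this subsection $W=V$ and $d\ge m$. Put $\varepsilon(x)=\sqrt{\delta(x)}+\delta(x)+h^2$.

\begin{lemma}[Local rigidity]\label{lem:rigid}
For each $x$ there is a linear isometry $R_x:T_xM\to\R^d$ such that
$$\inf_c\E_x|w_i-c-R_x\xi_i|^2\lesssim\varepsilon,\qquad \inf_c\E_x\big||w_i|^2-c\big|\lesssim\sqrt\varepsilon+\varepsilon .$$
\end{lemma}

\begin{proof}
Let $a_i=w_i-\E_xw$ and $b_i=\xi_i-\E_x\xi$. Let $\alpha_i$, $\beta_j$ and $\bar U$ be the row, column and total means of $U$ on $\mathcal N_x$. By \eqref{eq:U},
$$G_{ij}:=\ip{a_i}{a_j}-\ip{b_i}{b_j}=U_{ij}-\alpha_i-\beta_j+\bar U+O(h^2).$$
The function $\psi(t)=\min(t^2,|t|)$ is comparable to the convex function $\sqrt{1+t^2}-1$, and $\psi\lesssim\Lambda$. With $s_i=|\alpha_i|+|\beta_i|+|\bar U|$, Jensen's inequality gives $\E_x\psi(s_i)\lesssim\delta$ and $\E_x\psi(G_{ij})\lesssim\delta+h^4$.

We first bound the large $a_i$. Cover $\R^d$ by finitely many cones, within each of which all angles are at most $\pi/3$. For $t\ge t_0=40r^2$ let $J_t=\{i:|a_i|^2\ge t,\ s_i\le t/16\}$. If $i,j\in J_t$ and $a_i,a_j$ lie in the same cone, then
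$$U_{ij}\ge t/2-4r^2-t/8-O(h^2)\ge t/4.$$
Thus $\mathbb P_x(J_t)^2\Lambda(t/4)\lesssim\delta$, and $\mathbb P_x(|a_i|^2\ge t)\le\mathbb P_x(s_i>t/16)+C\sqrt\delta\,e^{-t/8}$. Integration gives
\begin{equation}\label{eq:tail}
\E_x|a_i|^2\,1_{|a_i|^2\ge t_0}\lesssim\delta+\sqrt\delta .
\end{equation}

Identify $T_xM$ with a subspace of $\R^d$. Let $A$ and $Z$ have rows $a_i/|\mathcal N_x|^{1/2}$ and $b_i/|\mathcal N_x|^{1/2}$, for the indices with $|a_i|^2<t_0$. On these indices $G$ is bounded, so $\|AA^T-ZZ^T\|_F^2\lesssim\delta+h^4$. We now use a standard Procrustes estimate (cf.\ \cite{gjz}). By the polar decomposition, the identification can be chosen so that $Z^TA$ is symmetric and positive semidefinite. Put $X=A-Z$ and $Y=A+Z$. Then $X^TY$ is symmetric and $Y^TY\succeq X^TX$, so
$$2\|AA^T-ZZ^T\|_F^2=\Tr(X^TXY^TY)+\Tr\big((X^TY)^2\big)\ge\|X^TX\|_F^2\ge\|X\|_F^4/d.$$
Together with \eqref{eq:tail} this proves the first claim. Averaging \eqref{eq:U} over $i$ gives $|w_j|^2=|a_j|^2-|b_j|^2+2\beta_j+\text{const}+O(h^2)$, which implies the second.
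\end{proof}

We extend data to $M$ by local linear regression. Let $\varphi\ge0$ be a smooth radial function on $\R^m$ with integral one and support in $|\xi|<r$. Put $e_i=(1,\xi_i)$ and
$$\theta_i(x)=\varphi(\xi_i)\Big\langle e_i,\Big(\sum_l\varphi(\xi_l)\,e_l\otimes e_l\Big)^{-1}(1,0)\Big\rangle,\qquad Sa(x)=\sum_i\theta_i(x)a_i .$$
Then $\sum\theta_i=1$ and $\sum\theta_i\xi_i=0$. We claim that
\begin{equation}\label{eq:S}
N\rho(x)\,h^j\nabla^j\theta_i=(-1)^j\nabla^j\varphi(\xi_i)+o(1)\quad(j=0,1,2),\qquad Sa\to a\ \text{in }C^2\ \text{for smooth }a,
\end{equation}
the latter uniformly on bounded subsets of $C^\infty$. Consider an average $\Psi(x)=\frac1N\sum_i\psi(x,\xi_i,h)$, where $\psi$ is smooth up to $h=0$ and compactly supported in $\xi$. In a local frame, $h\nabla_x\xi_i=-\mathrm{Id}+O(h)$ and $h^2\nabla_x^2\xi_i=O(h)$. Derivatives in $\xi$ integrate to zero, so \eqref{eq:lln} gives $h\nabla\Psi\to0$ and $h^2\nabla^2\Psi\to0$. Applied to the matrix in $\theta_i$, whose normalized limit is diagonal, this proves the first claim. By Taylor's formula, $h^{-2}(Sa-a)$ is a smooth function of finitely many such averages. This proves the second.

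\begin{lemma}[Compactness]\label{lem:compact}
Let $\D(W_n)\to0$ and $F_n=hSw$. Along a subsequence, $W_n\to f$, where $f$ is $1$-Lipschitz and takes values in a sphere or a hyperplane. There are $\sigma_n\ge0$ with
\begin{equation}\label{eq:shell}
\frac1n\sum_i\big||w_i|^2-\sigma_n^2\big|=o(1/h).
\end{equation}
If $\D(W_n)=O(h^4)$, then $f\in\I^4$ and $F_n-c_n\rightharpoonup f$ in $W^{2,2}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:rigid}, and apply \eqref{eq:S} to $a=\exp_x^{-1}$ near $x$. This gives
$$|dF_n(x)-R_x|\lesssim\sqrt\varepsilon+o(1),\qquad|\nabla^2F_n(x)|\lesssim\sqrt\varepsilon/h,\qquad\E_x|hw_i-F_n(x)|^2\lesssim h^2(1+\varepsilon).$$
Here $\int\varepsilon\to0$. Let $c_n$ be the mean of $F_n$. A subsequence of $F_n-c_n$ converges in $L^2$, and weakly in $W^{1,2}$, to a map $f$ with $\|df\|_{op}\le1$. The third estimate shows that $W_n\to f$.

For $a_i=|w_i|^2$, Lemma~\ref{lem:rigid} and \eqref{eq:S} give $h|\nabla Sa|+\E_x|a_i-Sa(x)|\lesssim\sqrt\varepsilon+\varepsilon$. The $L^1$ Poincar\'e inequality yields \eqref{eq:shell}. Thus $|c_n+f(x_i)+o(1)|^2=h^2\sigma_n^2+o(1)$ for most $i$. Pass to a further subsequence. If $c_n\to c$, then $|f+c|$ is constant. If $|c_n|\to\infty$ and $c_n/|c_n|\to e$, then $\ip fe$ is constant.

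Finally, $|\nabla^2F_n|\lesssim1+\delta^{1/4}/h+\delta^{1/2}/h$. If $\D=O(h^4)$, the second term is bounded in $L^4$ and the third tends to zero in $L^2$. So the convergence is weak in $W^{2,2}$ and $f\in W^{2,4}$. Since $dF_n\to df$ in $L^2$, the limit is isometric.
\end{proof}

For upper bounds we use matrices $Q_{ij}\propto\exp(-|y_i-y_j|^2/2)$. The symmetric model produces them when the $y_i$ lie on a sphere about the origin of $\R^d$. It approximates them arbitrarily well when $y_i\in\R^{d-1}$: take $w_i=(y_i,\sqrt{R^2-|y_i|^2})$ and let $R\to\infty$. For such $Q$,
\begin{equation}\label{eq:KL}
\KL(P_{i\cdot}\|Q_{i\cdot})=\frac12\sum_jP_{ij}\Big(|y_i-y_j|^2-\frac{\dd(x_i,x_j)^2}{h^2}\Big)+\log\Big(P_{ii}\sum_je^{-|y_i-y_j|^2/2}\Big).
\end{equation}
Together with \eqref{eq:lln}, this also proves \eqref{eq:Phi}.

\subsection{Proof of Theorem \ref{thm:dim}}

\begin{proof}[Proof of (c)]
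We have
$$e^{-\ip{w_i-w_j}{v_i-v_j}/2}=\sqrt{\frac{Q_{ij}Q_{ji}}{Q_{ii}Q_{jj}}},\qquad K_{ij}=\sqrt{\frac{P_{ij}P_{ji}}{P_{ii}P_{jj}}}.$$
Since $\sum(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2\le n\D$, Cauchy--Schwarz gives $\sum|\sqrt{Q_{ij}Q_{ji}}-\sqrt{P_{ij}P_{ji}}|\le2n\sqrt\D$. Now use Lemma~\ref{lem:diag}, \eqref{eq:Pii} and $\sum K_{ij}\asymp nN$.
\end{proof}

\begin{proof}[Proof of (a)]
Suppose that $\D\to0$ along a subsequence, and choose $x$, depending on $n$, with $\delta(x)\to0$. In the open unit ball of $\R^m\cong T_xM$, fix $m+1$ affinely independent points, and $m+2$ points that lie on no common sphere or hyperplane. Small fixed balls about them each contain a positive fraction of the $\xi_i$. A random choice from these balls gives indices $i_0,\dots,i_m$ and $j_0,\dots,j_{m+1}$ with all $U_{i_aj_b}\to0$. By \eqref{eq:U},
$$\ip{w_{i_a}}{v_{j_b}-v_{j_0}}=\Big\langle(\xi_{i_a},1),\big(\xi_{j_b}-\xi_{j_0},\ \tfrac12|\xi_{j_0}|^2-\tfrac12|\xi_{j_b}|^2\big)\Big\rangle+o(1).$$
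For $0\le a\le m$ and $1\le b\le m+1$, this matrix has determinant bounded away from zero. Hence $d\ge m+1$.

Conversely, fix $\eta>0$ and triangulate $M$ finely. Map each simplex to $\R^m$ so that $\dd$ is preserved up to factors $1\pm\eta$, and place the images farther apart than the diameter of $M$. Call this discontinuous map $F$. Put $y_i=F(x_i)/h$ and $v_i=(y_i,-|y_i|^2/2)$. Put $w_i=0$ if $x_i$ is within $\sqrt h$ of the boundary of a simplex, and $w_i=(y_i,1)$ otherwise. Rows of the first kind form a fraction $O(\sqrt h)$, and each has loss at most $\log(nP_{ii})\lesssim\log(1/h)$. The remaining rows satisfy \eqref{eq:KL}, and they put $P$-mass $O(e^{-c/h})$ outside their own simplex. By \eqref{eq:lln} their loss is at most $C\eta+o(1)$.
\end{proof}

\begin{proof}[Proof of (b), sufficiency]
For a round sphere, apply \eqref{eq:Phi} to the standard embedding. Now let $M$ be arbitrary and $d=m+2$.

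The Nash--Kuiper theorem \cite{nash1,kuiper} states that a strictly short immersion of a closed Riemannian $m$-disc in $\R^{m+1}$ is a uniform limit of $C^1$ isometric immersions. Such a disc therefore has $C^1$ isometric immersions of arbitrarily small sup norm. Fix $\tau>0$, and cover all but $\mu$-measure $\tau/2$ of $M$ by finitely many disjoint closed discs. Multiplying sufficiently small immersions by cutoff functions, we obtain $F\in C^1(M;\R^{m+1})$ with $\|dF\|_{op}\le2$ that is isometric outside a set of measure $\tau$.

This map may overlap itself heavily. We separate its sheets by a random linear map, in the spirit of Kaufman's projection argument \cite{kaufman}. Let $G$ be an $(m+1)\times D$ standard Gaussian matrix and $y_i=(F(x_i)+\tau Gx_i)/h$. With $s=|x_i-x_j|/h$ and $a=|F(x_i)-F(x_j)|/h$,
$$\E|y_i-y_j|^2=a^2+(m+1)\tau^2s^2,\qquad \E e^{-|y_i-y_j|^2/2}=(1+\tau^2s^2)^{-\frac{m+1}2}e^{-\frac{a^2}{2(1+\tau^2s^2)}}.$$
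Because $m+1>m$, \eqref{eq:lln} applies. By \eqref{eq:KL} and Jensen's inequality, $\limsup\inf\D\le\int\Phi_\tau(dF)\,d\mu$, where
$$\Phi_\tau(A)=\frac{\|A\|_F^2-m+m(m+1)\tau^2}2+\log\int_{\R^m}(1+\tau^2|\xi|^2)^{-\frac{m+1}2}e^{-\frac{|A\xi|^2}{2(1+\tau^2|\xi|^2)}}\frac{d\xi}{(2\pi)^{m/2}}.$$
If $A$ is an isometry, then $\Phi_\tau(A)\to0$ as $\tau\to0$. Indeed, the integrand is at most $e^{-|\xi|^2/4}$ for $|\xi|\le1/\tau$, and the remaining region contributes $O(\tau^{-m}e^{-1/(4\tau^2)})$. On the exceptional set, $\Phi_\tau\le C+m\log(1/\tau)$. That set has measure at most $\tau$, so the bound tends to zero with $\tau$.
\end{proof}

\begin{proof}[Proof of (b), necessity]
By (a), it remains to treat $d=m+1$ with $\D(W_n)\to0$ along a subsequence. By Lemmas~\ref{lem:diag} and~\ref{lem:compact}, there is a set $I$ of $n-o(n)$ indices on which, uniformly,
$$hw_i=c_n+f(x_i)+o(1),\qquad|w_i|^2=\sigma_n^2+o(1/h),\qquad Q_{ii}=(1+o(1))P_{ii}.$$
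For $J\subset I$ let $\nu=\sum_{i\in J}Q_{ii}\delta_{w_i}$, and write $|\nu|$ for its mass. Summing the inequality
$$Q_{ii}Q_{jj}e^{-|w_i-w_j|^2/2}=\sqrt{Q_{ii}Q_{ij}\,Q_{jj}Q_{ji}}\le\tfrac12(Q_{ii}Q_{ij}+Q_{jj}Q_{ji})$$
gives the packing inequality
\begin{equation}\label{eq:pack}
\iint e^{-|w-w'|^2/2}\,d\nu(w)\,d\nu(w')\le|\nu| .
\end{equation}

First take $J=I$, so that $|\nu|\asymp h^{-m}$. By \eqref{eq:pack} and Cauchy--Schwarz, the $w_i$ meet $\gtrsim h^{-m}$ unit lattice cubes. They lie in a shell $\sigma_-\le|w|\le\sigma_+$ with $\sigma_+^2-\sigma_-^2=o(1/h)$, which meets $\lesssim\sigma_+^{m-1}(\sigma_+^2-\sigma_-^2)+(1+\sigma_+)^m$ cubes. It follows that $h\sigma_n\gtrsim1$, and then $|w_i|=\sigma_n+o(1)$ on $I$. The spheres $\{z:|z+c_n|=h\sigma_n\}$ meet a fixed bounded set and have radii bounded below. A subsequence converges locally smoothly to a sphere or hyperplane $\Sigma\supset f(M)$.

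Next fix $z\in\Sigma$ and a small $s>0$, and take $J=\{i\in I:|f(x_i)-z|<s\}$. By \eqref{eq:Pii},
$$\liminf\,(2\pi h^2)^{m/2}|\nu|\ge\vol f^{-1}(B(z,s)).$$
Project the $w_i$ to $T_z\Sigma$ and dilate by $1+Cs$. The images $y_i$ satisfy $|w_i-w_j|^2\le|y_i-y_j|^2+o(1)$ and lie in an $m$-ball of radius $T=(1+C's)s/h$. Let $\nu'$ be the image of $\nu$, and let $\lambda$ be Lebesgue measure on the concentric ball of radius $T+\sqrt T$. In the inner product defined by the positive definite kernel $e^{-|y-y'|^2/2}$,
$$\ip{\nu'}{\nu'}\le(1+o(1))|\nu|,\qquad\ip{\nu'}\lambda=(1-o(1))(2\pi)^{m/2}|\nu|,\qquad\ip\lambda\lambda\le(2\pi)^{m/2}|\lambda|.$$
Cauchy--Schwarz gives $(2\pi)^{m/2}|\nu|\le(1+o(1))|\lambda|$. With $\omega_m$ the volume of the unit $m$-ball, we conclude that
\begin{equation}\label{eq:vol}
\vol f^{-1}(B(z,s))\le(1+Cs)\,\omega_ms^m .
\end{equation}

The rest is a Lipschitz-volume rigidity argument (cf.\ \cite{burago}). Let $x\ne x'$ and $t=c_0d_M(x,x')$, with $c_0$ small. The geodesic balls of radius $t$ about $x$ and $x'$ are disjoint and have total volume close to $2\omega_mt^m$. Both are mapped into $B(f(x),t+|f(x)-f(x')|)$. So \eqref{eq:vol} forces $|f(x)-f(x')|\gtrsim t$, and $f$ is bi-Lipschitz. By invariance of domain, $f(M)$ is open and compact in $\Sigma$. Hence $\Sigma$ is a sphere and $f$ is onto. Differentiating \eqref{eq:vol} gives $\vol M\le\vol\Sigma$. As $f$ is $1$-Lipschitz, the area formula shows that $df$ is an isometry almost everywhere. Then $f^{-1}$ is also $1$-Lipschitz for the geodesic distances, and $f$ is an isometry onto $\Sigma$.
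\end{proof}

\subsection{Proof of Theorem \ref{thm:bend}}

Let $\gamma$ be the standard Gaussian density on $\R^m$. For a quartic form $q$, the Hermite polynomial $H_q=q(\partial)\gamma/\gamma$ differs from $q$ by a quadratic form and a constant. Under $\gamma$ it has mean zero and variance $24|q|^2$. Taylor expansion along a geodesic gives, for an isometric map $f$ of class $C^5$,
\begin{equation}\label{eq:chord}
|f(\exp_x\xi)-f(x)|^2=|\xi|^2-\tfrac1{12}q_f(\xi)+O(|\xi|^5),\qquad\dd(x,\exp_x\xi)^2=|\xi|^2-\tfrac1{12}q_0(\xi)+O(|\xi|^5).
\end{equation}

\begin{proof}[Proof of (a)]
Compactness is Lemma~\ref{lem:compact}. The dual cone of $\mathcal C_x$ consists of the nonnegative quartic forms, so
$$\dist(q_0-q_f,\mathcal C_x)^2=\sup_{\pi\ge0}\big(2\ip\pi{q_f-q_0}-|\pi|^2\big).$$
Continuous fields of nonnegative forms are dense among square integrable ones. It therefore suffices to show, for each such continuous field $\pi$, that
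\begin{equation}\label{eq:dual}
\liminf h^{-4}\D\ge\int\Big(\frac{\ip\pi{q_f-q_0}}{24}-\frac{|\pi|^2}{48}\Big)d\mu .
\end{equation}

We test $U$ against weights that take two derivatives in each index. Put
$$\kappa_{ij}(x)=h^4\ip\pi{\nabla^2\theta_i\otimes\nabla^2\theta_j}.$$
These weights annihilate all functions of $i$ alone or of $j$ alone, and $\sum|\kappa_{ij}|\lesssim1$. Modulo such functions, \eqref{eq:chord} gives on $\mathcal N_x$
$$U_{ij}=\ip{w_i}{w_j}-h^{-2}\ip{x_i}{x_j}+\frac{h^2}{24}(q_\iota-q_0)(\xi_i-\xi_j)+O(h^3).$$
When summed against $h^{-2}\kappa_{ij}$, the first two terms give exactly $\ip\pi{q_{F_n}}$ and $-\ip\pi{q_{S\iota}}$. By \eqref{eq:S}, $q_{S\iota}\to q_\iota$. By \eqref{eq:S}, \eqref{eq:lln} and four integrations by parts, the third term gives $\ip\pi{q_\iota-q_0}+o(1)$. Hence, uniformly in $x$,
\begin{equation}\label{eq:test}
h^{-2}\sum_{i,j}\kappa_{ij}U_{ij}=\ip\pi{q_{F_n}-q_0}+o(1).
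\end{equation}

Define $t_{ij}$ by $\frac1nP_{ij}t_{ij}=\frac1{24}\int\kappa_{ij}\,d\mu$. It vanishes unless $d_M(x_i,x_j)\le2rh$. In that range, \eqref{eq:Pii} and \eqref{eq:S} give
$$t_{ij}=\frac{\pi(\partial)(\varphi*\varphi)}{24\,\gamma}\big(h^{-1}\exp_{x_i}^{-1}x_j\big)+o(1),$$
with $\pi$ evaluated at $x_i$. In particular $t_{ij}$ is bounded. The Legendre transform of $\Lambda$ is $(1+s)\log(1+s)-s=s^2/2+O(|s|^3)$, so
$$\Lambda(U_{ij})\ge h^2t_{ij}U_{ij}-\tfrac12h^4t_{ij}^2-O(h^6).$$
Multiply by $P_{ij}/n$, sum, and use \eqref{eq:test} and \eqref{eq:lln}:
\begin{equation}\label{eq:low}
h^{-4}\D\ge\frac1{24}\int\ip\pi{q_{F_n}-q_0}\,d\mu-\frac1{2\cdot24^2}\iint\frac{(\pi(\partial)(\varphi*\varphi))^2}\gamma\,d\xi\,d\mu-o(1).
\end{equation}

The quadratic functional $F\mapsto\int\ip\pi{q_F}d\mu$ is weakly lower semicontinuous on $W^{2,2}$. It is enough to check this for sequences $F\rightharpoonup0$. A partition of unity and freezing of coefficients then reduce the claim to constant $\pi$ and compactly supported $F$ on $\R^m$, since the lower order terms tend to zero. In that case Plancherel's theorem gives $\int\pi(k)|\widehat F(k)|^2dk\ge0$. We may thus replace $q_{F_n}$ by $q_f$ in the limit inferior of \eqref{eq:low}.

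Up to translation, $f$ does not depend on $r$ or $\varphi$. Let $\varphi$ be a normalized smooth truncation of the Gaussian with covariance $\frac12\mathrm{Id}$, and let $r\to\infty$. Then $\pi(\partial)(\varphi*\varphi)\to H_\pi\gamma$ pointwise, with the uniform bound $C(1+|\xi|^4)\gamma$. The inner integral in \eqref{eq:low} tends to $24|\pi|^2$, which proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of (b)]
By (a), only the upper bound is needed. The energy $\B$ is continuous on $W^{2,4}$. By Theorem~\ref{thm:dense} and a diagonal argument, we may assume that $f$ is a free $C^{10}$ embedding. We treat a sphere centered at the origin. For a hyperplane, work in $\R^{d-1}$ and drop the conditions that involve the position vector.

The point of $\mathcal C_x$ nearest to $q_0-q_f$ depends continuously on $x$. It can be approximated uniformly by fields
$$q'=\sum_{a=1}^A\beta_a^2\,(d\psi_a)^4,\qquad\beta_a,\psi_a\in C^\infty(M),$$
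where $A$ depends only on $m$. To see this, apply Carath\'eodory's theorem at the centers of small balls that cover $M$ and split into $C(m)$ disjoint families, and use a partition of unity.

The vectors orthogonal to $f$, $df$ and $\nabla^2f$ form a bundle over $M$. For $d_0$ large its rank is at least $2A+m$, so it has orthonormal sections $\nu_a,\nu_a'$, $1\le a\le A$. Let $\chi$ be a field of quadratic forms, to be chosen below. By freeness there is a field $v$ orthogonal to $f$ and $df$ with $\ip v{\nabla^2f}=-\chi$. Fix $\eta>0$, put
$$Z_h=\eta^{-2}\sum_a\beta_a\big(\nu_a\cos(\eta\psi_a/h)+\nu_a'\sin(\eta\psi_a/h)\big),$$
and let $f_h$ be the radial projection of $f+h^2v+h^2Z_h$ to the sphere. The projection moves points by $O(h^4)$. Take $w_i=f_h(x_i)/h$, so that $W_n\to f$. Then $Q_{ij}\propto P_{ij}e^{T_{ij}}$, where
$$T_{ij}=\frac{\dd(x_i,x_j)^2-|f_h(x_i)-f_h(x_j)|^2}{2h^2}.$$

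Expanding $f$ at $x$ and at $x'$ shows that $\ip{f(x')-f(x)}{Z_h(x')-Z_h(x)}=O(|x-x'|^3)$. Also $\ip{df(\xi)}{dv(\xi)}=\chi(\xi)$. For $x_j=\exp_{x_i}h\xi$, \eqref{eq:chord} therefore gives, locally uniformly in $\xi$,
$$h^{-2}T_{ij}=\frac{(q_f-q_0)(\xi)}{24}-\chi(\xi)-\eta^{-4}\sum_a\beta_a^2\big(1-\cos(\eta\,d\psi_a(\xi))\big)+o(1).$$
Expand the cosine and put $q=q_f+q'-q_0$. For a suitable $\chi$, the limit equals $\frac1{24}H_q(\xi)+\text{const}+O(\eta^2|\xi|^6)$.

For all pairs, with $s=|x_i-x_j|/h$, we have $|T_{ij}|\lesssim h^2(1+s)^4$. Since $f$ is an embedding, we also have $K_{ij}\max(1,e^{T_{ij}})\lesssim e^{-cs^2}$. Consequently
$$\KL(P_{i\cdot}\|Q_{i\cdot})=\log\sum_jP_{ij}e^{T_{ij}}-\sum_jP_{ij}T_{ij}=\tfrac12\operatorname{Var}_{P_{i\cdot}}(T_{i\cdot})+O(h^6).$$
By \eqref{eq:lln}, $h^{-4}\D\to\frac1{48}\int|q|^2d\mu+O(\eta^2)$. Let $\eta\to0$, and then let $q'$ approach the nearest point of the cone.
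\end{proof}

For $d_0$ large, Nash's theorem \cite{nash2} provides a smooth isometric embedding of $M$ in $\R^{d-1}$. Part (b) then gives $\inf\D=O(h^4)$, so (a) applies to near-maximizers. For $m\le3$ we may take $p=4$ in (b), and the remaining assertions of the theorem follow.

\subsection{Proof of Theorem \ref{thm:dense}}

The sample plays no role here. The subscripts $i,j$ now refer to coordinates, and $g_u$ is the metric induced by a map $u$. We again treat a sphere centered at the origin. For a hyperplane, omit the position vector and the radial projections. The following is G\"unther's lemma \cite{gunther}, with one extra equation that keeps the map on the sphere.

\begin{lemma}\label{lem:gunther}
Fix $k\ge2$ and $\zeta\in C_c^\infty(B_1)$, and let $\|\cdot\|$ be the $C^{k,1/2}$ norm on the closed unit ball of $\R^m$. Let $u\in C^{k+2,1/2}$ have constant length $|u|\ge1$, and let $E$ be a pointwise right inverse of
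$$v\mapsto\big(\ip v{u/|u|},\ \ip v{\partial_iu},\ \ip v{\partial_{ij}u}\big).$$
Let $e$ be a symmetric $2$-tensor. If $\|E\|^2\|e\|$ is smaller than a constant depending only on $m,d,k,\zeta$, then there is $v$ with $\|v\|\lesssim\|E\|\|e\|$ such that $|u+\zeta^2v|=|u|$ and $g_{u+\zeta^2v}=g_u+\zeta^2e$.
\end{lemma}

\begin{proof}
Write $\zeta_i$ and $v_i$ for partial derivatives. Let $Y_i$ be the Newtonian potential solving $\Delta Y_i=\ip{2\zeta_iv+\zeta v_i}{\Delta v}$ on $\R^m$, and put
$$T_{ij}=2\zeta_i\ip v{v_j}+2\zeta_j\ip v{v_i}+\zeta\ip{v_i}{v_j}-\partial_iY_j-\partial_jY_i .$$
The third derivatives of $v$ cancel in $\Delta T_{ij}$. By Schauder estimates, $v\mapsto(Y,T)$ is a bounded quadratic map on $C^{k,1/2}$. Direct expansion shows that it suffices to solve
\begin{gather*}
\ip v{u/|u|}=-\frac{\zeta^2|v|^2}{2|u|},\qquad\ip v{\partial_iu}=-\zeta Y_i,\\
2\ip v{\partial_{ij}u}=-e_{ij}+\zeta T_{ij}+4\zeta_i\zeta_j|v|^2-3(\zeta_iY_j+\zeta_jY_i).
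\end{gather*}
Applying $E$ to the right sides defines a contraction on a ball of radius $C\|E\|\|e\|$.
\end{proof}

Let $f\in\I^p$. We smooth $f$ at a scale adapted to its roughness, shrink it slightly, and restore the lost length with spirals. The spirals make the map free, so that Lemma~\ref{lem:gunther} can remove the remaining error.

There are three parameters, chosen in this order: a large $\lambda$, a small $\tau$, and $\eta\to0$. Implicit constants do not depend on them, and $o(1)$ refers to $\eta\to0$. The \emph{chart of size $t$ at $x$} is $y\mapsto\exp_x(ty)$. In this chart, maps are divided by $t$ and metrics by $t^2$. Unless a norm is specified, estimates in charts hold in $C^{k'}$ for any fixed $k'$.

\medskip\noindent\textbf{Step 1: the scale.}
Choose a smooth map $f'$ with $\|\nabla^2(f-f')\|_{L^p}\le\tau$, and define $b>0$ by
$$b^2=\tau(1+|\nabla^2f|^2)+\tau^{-1}|\nabla^2(f-f')|^2 .$$
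Then $\|b\|_{L^p}\lesssim\sqrt\tau$. With $s=\max(m,2)$, define $\ell_0(x)>0$ by
$$\ell_0^{\,s-m}\int_{B(x,\ell_0)}b^s=(\eta/\lambda^2)^s.$$
The left side increases strictly with $\ell_0$ and with the ball, so $\ell_0$ is $1$-Lipschitz. Since $b\ge\sqrt\tau$, we have $\ell_0=o(1)$. Whitney regularization gives a smooth function $\ell\asymp\ell_0$ with $\ell\le\ell_0/10$, $|\nabla\ell|\le1/10$ and $|\nabla^j\ell|\lesssim\ell^{1-j}$. The quantity $(\eta/(\lambda^2\ell))^s$ is bounded by a multiple of the maximal function of $b^s$. As $p>s$,
\begin{equation}\label{eq:max}
\|\eta/\ell\|_{L^p}\lesssim\lambda^2\sqrt\tau .
\end{equation}

Work in the chart of size $\ell=\ell(x)$ at $x$, on $|y|\le10$. Let $R$ and $H$ be the means of $df$ and $\partial^2f$, and put
$$\alpha=\ell+\|\partial^2f\|_{L^2},\qquad\omega=\ell^2+\|\partial^2f-H\|_{L^2}.$$
For small $\eta$, the sum $\tau\alpha^2+\omega^2/\tau$ is at most $C\ell^2$ times the average of $b^2$ over $B(x,10\ell)$. By H\"older's inequality it is $\lesssim\eta^2/\lambda^4$. Thus
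\begin{equation}\label{eq:aw}
\omega\lesssim\alpha=o(1),\qquad\omega\lesssim\eta/\lambda^2,\qquad\alpha\omega\lesssim\eta^2/\lambda^4 .
\end{equation}

\medskip\noindent\textbf{Step 2: smoothing.}
In the same chart, let $\Pi$ be the $L^2$ projection of $f$ onto polynomial maps of degree at most three. Then $\|f-\Pi\|_{W^{2,2}}\lesssim\omega$, $\partial^2\Pi=H+O(\omega)$ and $d\Pi=R+O(\alpha)$.

The tangential part of $f-\Pi$ is smaller. As $f$ is isometric, $df^T\partial_{ij}f$ is the vector $\Gamma_{ij}$ of Christoffel symbols of the first kind, which is linear in $y$ up to $O(\ell^3)$. Also $df-R=Hy+O(\omega)$ in $L^2$. Hence
$$R^T\partial_{ij}f=\Gamma_{ij}-(df-R)^T\partial_{ij}f$$
is within $O(\alpha\omega)$ of an affine function in $L^1$. An affine symmetric matrix field that is this close to a Hessian has curl $O(\alpha\omega)$, as one sees by testing against a bump function. It is therefore within $O(\alpha\omega)$ of the Hessian of a cubic. The projection commutes with $R^T$, so Poincar\'e's inequality gives
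$$\|R^T(f-\Pi)\|_{W^{2,1}}\lesssim\alpha\omega.$$
Now use the identity
\begin{equation}\label{eq:metric}
g_{\Pi+\phi}-g_\Pi=2\operatorname{sym}\big(R^Td\phi+(d\Pi-R)^Td\phi\big)+d\phi^Td\phi
\end{equation}
with $\phi=f-\Pi$. It shows that $g_\Pi=g+O(\alpha\omega)$ in $L^1$. Up to $O(\ell^3)$, both metrics are polynomials of bounded degree, so the estimate holds in $C^{k'}$. In the same way, $|\Pi|^2=|f|^2+O(\omega/\ell)$, where $|f|\asymp1/\ell$ is constant.

Let $\vartheta\in C_c^\infty(B_1)$ be radial with $\int\vartheta=1$ and $\int\vartheta|\xi|^2=0$. Define on $M$
$$u_0(x)=\int_{T_xM}\vartheta(\xi)\,f\big(\exp_x(\ell(x)\xi)\big)\,d\xi .$$
In the chart, this operator is bounded from $L^1(B_{10})$ to $C^{k'}(B_5)$. It reproduces $\Pi$ up to $O(\alpha\ell^2)$. Indeed, the moments of $\vartheta$ of orders one to three vanish. The derivatives of the rescaled exponential map are $O(\ell^2)$ in orders two and three, and $O(\ell^3)$ in higher orders. So the fourth $\xi$-derivatives of $\Pi(\exp_y\xi)$ are $O(\alpha\ell^2)$. It follows that $u_0-\Pi=O(\omega)$ and $R^T(u_0-\Pi)=O(\alpha\omega)$. Using \eqref{eq:metric} again, we have on $B_5$
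\begin{equation}\label{eq:u0}
u_0=\Pi+O(\omega),\qquad g_{u_0}=g+O(\alpha\omega),\qquad|u_0|=|f|\,(1+O(\omega\ell)).
\end{equation}
Evaluating $\partial^2u_0=H+O(\omega)$ at the center gives $|\nabla^2u_0-\nabla^2f'|\lesssim\eta/\ell+o(1)$ on $M$.

\medskip\noindent\textbf{Step 3: spirals.}
Define $\Theta:\R^m\to\mathbb C^{m^2}=\R^{2m^2}$ by
$$\Theta(y)=(2m-1)^{-1/2}\big(e^{\sqrt{-1}\,\ip zy}\big)_z,\qquad z\in\{e_i\}\cup\{e_i\pm e_j:i<j\},$$
where $e_1,\dots,e_m$ is the standard basis. This map is isometric, it is bounded with all its derivatives, and its second derivatives have a constant invertible Gram matrix.

Choose balls $B_l=B(p_l,\ell_l)$ with $\ell_l=\ell(p_l)$ such that the half-balls cover $M$ and each $B_l$ meets at most $C(m)$ others. Take cutoffs $\chi_l$ supported in $B_l$, with $\sum\chi_l^2=1$ and $|\nabla^j\chi_l|\lesssim\ell_l^{-j}$. Let $\Pi_l$ be the polynomial of Step 2 at $p_l$. For $d_0$ large we can choose, one at a time, linear isometries $O_l:\R^{2m^2}\to\R^d$ with two properties. The range of $O_l$ is orthogonal to all coefficients of $\Pi_l$, and it is orthogonal to the range of $O_{l'}$ whenever $l'\ne l$ and $B_{l'}$ meets $B_l$. Put
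$$u_1=\sqrt{1-\eta^2}\,u_0+\eta Z,\qquad Z=\sum_l\frac{\ell_l}\lambda\,\chi_l\,O_l\Theta\Big(\frac\lambda{\ell_l}\exp_{p_l}^{-1}(\cdot)\Big).$$

From now on we use the \emph{fine charts}, of size $\ell(x)/\lambda$, on $|y|\le1$. There $Z=O(1)$ and $d\chi_l=O(1/\lambda)$, so $g_Z=g+O(1/\lambda)$. By \eqref{eq:aw} and \eqref{eq:u0}, $O_l^Tu_0=O(\eta/\lambda)$ whenever $B_l$ meets the chart. Hence $g_{u_1}=g+O(\eta^2/\lambda)$ and $\ip{u_0}Z=O(\eta)$.

Write $u_1=(1+t)u_2$, where $|u_2|=\sqrt{1-\eta^2}\,|f|$. In a fine chart, $|u_2|\asymp\lambda/\ell$ and $t=O(\omega\ell+\eta^2\ell^2/\lambda^2)$. Since $g_{u_1}=(1+t)^2g_{u_2}+|u_2|^2dt^2$, we obtain
$$u_2=u_1+O(\eta/\lambda),\qquad g_{u_2}=g+O(\eta^2/\lambda).$$

\medskip\noindent\textbf{Step 4: exact isometry.}
Let $u$ be any map into the same sphere with $u=u_2+O(\eta/\lambda)$ in the fine chart at $x$. Choose $l$ with $|\chi_l(x)|\gtrsim1$. Then $\eta^{-1}O_l^Tu=\widetilde\Theta+O(1/\lambda)$, where $\widetilde\Theta$ is obtained from $\Theta$ by a rigid motion of $y$ and by scalings of order one. Let $\gamma^{ij}$ be the vectors dual to the $\partial_{ij}\widetilde\Theta$ in their span. Apply the linear map of Lemma~\ref{lem:gunther} to the two groups of vectors $(u/|u|,\partial_iu)$ and $(\eta^{-1}O_l\gamma^{ij})$. Because $\partial^2u=o(1)$, the resulting square matrix is
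$$\begin{pmatrix}\mathrm{Id}+o(1)&O(1)\\ o(1)&\mathrm{Id}+O(1/\lambda)\end{pmatrix}.$$
For large $\lambda$ it has a bounded inverse. So $u$ is free, and there is a right inverse with $\|E\|\lesssim1/\eta$, in a norm with two derivatives fewer than that of $u$.

Cover $M$ by the half-balls of fine charts whose unit balls split into $C(m)$ disjoint families. Fix $\zeta$ equal to one on the half-ball, and let $\zeta_a$ be its copy in the $a$-th chart. Write $g-g_{u_2}=\sum_a\zeta_a^2e$, so that $e=O(\eta^2/\lambda)$. We add the terms $\zeta_a^2e$ by Lemma~\ref{lem:gunther}, one family at a time. At each stage $\|E\|^2\|e\|\lesssim1/\lambda$, the map changes by $O(\eta/\lambda)$, and two derivatives are lost. The number of stages is bounded. We may therefore fix $k'$, and then $\lambda$, so that all stages succeed. The result is a free isometric immersion $u$ of class $C^k$ into a sphere.

On $M$ we have $|\nabla^2(u-\sqrt{1-\eta^2}\,u_0)|\lesssim\lambda\eta/\ell$. By Step 2 and \eqref{eq:max},
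$$\|\nabla^2(u-f)\|_{L^p}\lesssim\lambda^3\sqrt\tau+o(1),\qquad\|u-f\|_{L^\infty}=o(1).$$
Since $\lambda$ does not depend on $\tau$, the map $u$ can be made arbitrarily close to $f$ in $W^{2,p}$.

\medskip\noindent\textbf{Step 5: injectivity.}
Fix such a $u$. As $k$ was arbitrary, we can afford to lose finitely many further derivatives. Let $\mathcal V$ be the bundle orthogonal to $u$, $du$ and $\nabla^2u$. For $d_0$ large its rank exceeds $4m$. Let $A$ be uniformly distributed in the unit ball of affine maps $\R^D\to\R^d$, and let $\phi(x)$ be the projection of $A(x)$ to $\mathcal V_x$. The map $u+t\phi$ lies on the sphere and is isometric, both up to $O(t^2)$. Radial projection and Lemma~\ref{lem:gunther}, applied on a fixed cover, give free isometric immersions $u_t=u+t\phi+O(t^2)$ into the sphere.

There is $c>0$ such that, for small $t$, $u_t$ separates all pairs of distinct points at distance less than $c$. Suppose that it identifies another pair. Then two points $x,x'$ of a fixed $t^2$-net, at distance at least $c/2$, satisfy
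$$\big|t^{-1}(u(x)-u(x'))+\phi(x)-\phi(x')\big|\le Ct.$$
The pair $(A(x),A(x'))$ has a bounded density with bounded support, so this event has probability $O(t^{\operatorname{rank}\mathcal V})$. There are $O(t^{-4m})$ pairs in the net. For small $t$, some choice of $A$ therefore makes $u_t$ an embedding. \qed

\section{Examples}

\subsection{A thin torus}

Let $M\subset\R^4$ be the product of two circles with radii $1$ and $a<1$. Take the regular $\sqrt n\times\sqrt n$ grid, uniform $\mu$ and $h=n^{-1/4}$. Then (A) holds. For either kernel, $P$ is symmetric, and the characters of the grid are eigenvectors, with eigenvalues $\lambda_{k,l}$. Let $h$ be small. By \eqref{eq:lln}, $1-\lambda_{k,0}\le k^2h^2$. Each row of $P$ dominates an absolute multiple of the uniform distribution on the centered square of side $2h$. The usual bound for the Dirichlet kernel then gives $1-\lambda_{k,l}\ge ch^2/a^2$ for $l\ne0$, with $c$ absolute.

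Maximizing \eqref{eq:L2} means minimizing $\|WW^T-n(P-\frac1n\mathbf 1)\|_F$. If $a<\sqrt c/d$, the $d$ leading eigenvectors all have $l=0$. Every maximizer of $L_2$ is then constant on each short circle, so the spectral method collapses the torus to a curve. For the same matrix $P$ and any $d\ge4$, Theorem~\ref{thm:dim} shows that word2vec preserves the local geometry.

For the geodesic kernel and $d\ge d_0(2)$ we can find the limit. In flat coordinates,
$$|q_f|^2\ge|\partial_{11}f|^4+|\partial_{22}f|^4+6(q_f)_{1122}^2,\qquad\int(q_f)_{1122}\,d\mu=\int|\partial_{12}f|^2d\mu,$$
where the identity follows by integration by parts. The inequalities of Wirtinger and Jensen on the coordinate circles give $48\,\B(f)\ge1+a^{-4}$. Equality forces $\partial_{12}f=0$ and makes the coordinate circles round. Isometry then makes their planes orthogonal. The product embedding attains the bound. By Theorem~\ref{thm:bend}, near-maximizers converge to it up to rigid motions, and
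$$\inf\D=\frac{1+a^{-4}}{48}\,h^4+o(h^4).$$

\subsection{Closed curves}

Every closed curve in $\R^D$ is intrinsically a round circle, so the symmetric functional is lossless for $d=2$. The proof of Theorem~\ref{thm:dim}(b) shows that every limit of embeddings with $\D\to0$ is an isometry onto a circle. Hence, up to rigid motions, every sequence with $L(W_n)\ge\sup L-o(n)$ converges to the round circle of the same length, parametrized by arclength. The limit depends neither on the shape of the curve nor on the sampling density.

\end{document}
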